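\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the Oracle Complexity of Random Maximum A-Posteriori Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference with low dimensional Gumbel perturbations rests on the expected value of a perturbed maximum a-posteriori (MAP) problem in $n$ variables. Orabona, Hazan, Sarwate and Jaakkola showed that averaging $M$ perturbed values gives squared error $O(n/M)$. We prove that no algorithm that calls the MAP solver as a black box, however adaptively, improves the worst-case mean squared error of this average by more than a factor $\pi^2/6$. For binary variables the order $n/M$ is still optimal when $M\le n^{1/7}$. For larger budgets it is optimal up to a factor $\log M$, and this factor is attained at exponential budgets. The application to Gibbs sampling, in contrast, can be improved polynomially. The transition probabilities of the sequential sampler have minimax squared error of order $\min\{1,M^{-1}\sqrt{n/\log n}\}$ for all polynomial budgets.
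\end{abstract}

\section{Introduction}

Models for segmentation, parsing and molecular design assign scores to exponentially many configurations. Often a best configuration can be found quickly, although sums over configurations are out of reach. MAP perturbations \cite{PY} turn such an optimizer into an inference tool: one adds an independent Gumbel variable to every label of every variable and optimizes again. The expected optimal value $\Phi$ bounds the log-partition function from above \cite{HJ}, and differences of such expectations drive an exact sampler for the Gibbs distribution \cite{HMJ}.

These expectations must be estimated, and every sample costs a call to the solver. Orabona, Hazan, Sarwate and Jaakkola \cite{OHSJ} proved that, for $\epsilon\le n$, the mean of $20n\epsilon^{-2}\log(2/\delta)$ perturbed values is within $\epsilon$ of $\Phi$ with probability $1-\delta$. This estimator leaves much unused. It discards the maximizer, which is the gradient of the perturbed value, and it never adapts to earlier answers. One might hope for large savings from control variates, quasi-random perturbations or clamping.

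We show that for $\Phi$ the savings are small in the worst case. The minimax mean squared error lies between $n/M$ and $\pi^2n/(6M)$, and the bound of \cite{OHSJ} is optimal in $n$, $\epsilon$ and $\delta$ simultaneously (Theorem~\ref{thm:main}). Restricting to few labels, or to attractive binary models, gains at most logarithmic factors (Theorem~\ref{thm:few}). For binary models and $M\le n^{1/7}$ only a constant can be gained (Theorem~\ref{thm:binary}). For the sampler the savings are polynomial. Sharing perturbations between the two expectations in a transition probability replaces $n$ by $\sqrt{n/\log n}$, which is optimal (Theorem~\ref{thm:step}). Sharing also makes the whole sampler cheaper (Theorem~\ref{thm:sampler}).

The obstacle to a lower bound is that a MAP solver is noiseless and searches the whole configuration space. We address this by making the \emph{potential} max-stable. A call then reveals at most one new arrival of an exponential race, whatever the query.

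\section{Problem statement}

\paragraph{Notation:} The letters $c,C$ denote positive universal constants that may change from line to line, and ``$n$ large'' means larger than such a constant. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices, and $\norm{\cdot}_F$ is the Frobenius norm.

\subsection{MAP perturbations and the sequential sampler}

Let $\cX=\cX_1\times\dots\times\cX_n$ be finite. A potential $\theta:\cX\to[-\infty,\infty)$, not identically $-\infty$, defines the Gibbs distribution $p(\x)=e^{\theta(\x)}/Z$. Let $\gamma=(\gamma_i(a))_{i\le n,\,a\in\cX_i}$ be i.i.d.\ Gumbel variables with mean zero and variance $\pi^2/6$. Max-stability says that $\max_a\{v_a+\gamma_i(a)\}$ is Gumbel with mean $\log\sum_ae^{v_a}$, and that $a$ is the maximizer with probability proportional to $e^{v_a}$. For fixed $x_1,\dots,x_{j-1}$ put
\[
V_j=\max_{x_j,\dots,x_n}\Big\{\theta(\x)+\sum_{i\ge j}\gamma_i(x_i)\Big\},\qquad
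\Phi(\theta)=\E V_1,\qquad \Delta=\Phi(\theta)-\log Z .
\]
We write $V_{j+1}(a)$ when $x_j=a$. At step $j$ the sampler of \cite{HMJ} chooses $x_j=a$ with probability
\begin{equation}\label{eq:pj}
p_j(a)=\exp\big(\E V_{j+1}(a)-\E V_j\big),
\end{equation}
and it restarts with the remaining probability. The product of these numbers telescopes, so one pass outputs $\x$ with probability $e^{-\Delta}p(\x)$.

\subsection{The MAP oracle}

A query is a family of functions $h_i:\cX_i\to[-\infty,\infty)$, each finite somewhere. The oracle returns $\max_\x\{\theta(\x)+\sum_ih_i(x_i)\}$ and the lexicographically first maximizer. Infinite entries allow clamping, so every $V_j$ costs one call. An algorithm knows $\cX$, may be randomized and adaptive, and has unlimited computing power. It sees $\theta$ only through the oracle. Define
\[
R_k(n,M)=\inf_{\hat\Phi}\ \sup_\theta\ \E\big(\hat\Phi-\Phi(\theta)\big)^2 ,
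\]
where $\hat\Phi$ is the output of an algorithm making at most $M$ calls and every variable has $k\ge2$ labels. Define $S_k(n,M)$ in the same way for the estimation of $p_1(a)$, for a given label $a$. Both quantities are nondecreasing in $k$, since labels can be forbidden.

\subsection{Concentration and testing}

For Lipschitz functions $g$ of independent Gumbel variables,
\begin{align}
\Var g&\le4\,\E\norm{\nabla g}^2,\label{eq:poi}\\
\Ent(e^g)&\le5\,\E\big[\norm{\nabla g}^2e^g\big]\qquad\text{if }\norm{\nabla g}_\infty\le1/10,\label{eq:lsi}
\end{align}
where $\Ent(Y)=\E[Y\log(Y/\E Y)]$. These are the product forms of \cite[Corollary 1]{OHSJ} and of the Bobkov--Ledoux inequality \cite{BL} used to prove \cite[Theorem 3]{OHSJ}. If $\prob(g=0)\ge1/2$, then $(\E g)^2\le\E g^2/2$, and \eqref{eq:poi} gives
\begin{equation}\label{eq:poi0}
\E g^2\le8\,\E\norm{\nabla g}^2 .
\end{equation}
We also use that the two error probabilities of any test between laws $P$ and $Q$ sum to at least
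\begin{equation}\label{eq:test}
\tfrac12\Big(\int\sqrt{dP\,dQ}\Big)^2\ \ge\ \tfrac12e^{-\mathrm{KL}(P\|Q)} ;
\end{equation}
see \cite[Section 2.4]{Tsy}. The integral is called the affinity.

\subsection{Related work}

The concentration bounds of \cite{OHSJ} and its journal version \cite{HOSMJ} concern the sample mean. The closest later work is by Balog et al.\ \cite{Balog}. For one variable, their Exponential trick lowers the asymptotic variance from $\pi^2/6$ to $1$. For $n$ variables they observed $\Var V_1\le n\pi^2/6$ empirically. We know of no earlier lower bound for estimating $\Phi$ or $p_j$ with arbitrary MAP queries. Lower bounds for partition functions \cite{Kol,Guo,BS} use oracles that return fresh random samples, and do not cover an oracle that returns exact optima.

Several of our tools are borrowed. Exponential races are Maddison's view of Gumbel perturbations \cite{Mad}, and the Poisson representation of max-stable processes is due to de Haan \cite{dH}. Section~\ref{sec:binary} hides a scalar in a Gaussian matrix, as in lower bounds for trace estimation \cite{JPWZ}. It also uses coupled replicas \cite{FP} and the two-sided shift from Pfister's proof of the Mermin--Wagner theorem \cite{Pf}. Common random numbers and growing families of control variates \cite{PS} are standard, so in our upper bounds only the rates are new.

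\section{Estimating the expected MAP value}

\subsection{A lower bound from exponential races}

Let $v_M=\sum_{j\ge M}j^{-2}$. This number exceeds $1/M$, and it is the variance of the logarithm of a sum of $M$ i.i.d.\ exponential variables.

\begin{theorem}\label{thm:main}
For all $n,M\ge1$,
\[
n\,v_M\ \le\ \sup_kR_k(n,M)\ \le\ \frac{\pi^2n}{6M},
\]
and the sample mean achieves the upper bound. If $M$ calls suffice to estimate $\Phi$ within $\epsilon$ with probability $1-\delta$ for every model on $n$ variables, then $M\ge\frac{n}{2\epsilon^2}\log\frac1{4\delta}$.
\end{theorem}

The lower bound is exact for $M=1$. It is also exact for $n=1$, where the debiased Exponential trick attains it.

The hard models are as follows. Fix $b\le n$, a scale $\sigma>0$ and a known real function $\phi$ of $b$ variables. Form $N=\lfloor n/b\rfloor$ disjoint blocks $B$ of $b$ consecutive variables. For $t\in\R^N$ let
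\begin{equation}\label{eq:block}
\theta(\x)=\sum_B\big[\phi(\x_B)-\sigma\log T_B(\x_B)\big],
\end{equation}
where the ``clocks'' $T_B(z)$ are independent exponential variables with rate $e^{t_B}$. The mean of $\Phi(\theta)$ over the clocks is $\bar\Phi_t=\bar\Phi_0+\sigma\sum_Bt_B$, and the law of $\Phi(\theta)-\bar\Phi_t$ does not depend on $t$.

\begin{lemma}\label{lem:race}
Every algorithm with $M$ calls satisfies $\sup_t\E(\hat\Phi-\bar\Phi_t)^2\ge\sigma^2Nv_M$. If $\prob(|\hat\Phi-\bar\Phi_t|>\epsilon)\le\delta$ for all $t$, then $M\ge\frac{\sigma^2N}{2\epsilon^2}\log\frac1{4\delta}$.
\end{lemma}

\begin{proof}
We simulate the oracle, without knowing $t$, from $M$ exponential variables of rate $\lambda=e^{t_B}$ for each block. Within a block, a query minimizes $T(z)/w_z$ for known weights $w_z\ge0$. We maintain a set of revealed clocks, and numbers $\ell_z$ (initially zero) such that, given the past, the variables $T(z)-\ell_z$ for unrevealed $z$ are i.i.d.\ exponential of rate $\lambda$.

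If all unrevealed clocks have weight zero, the answer is already known. Otherwise let $u^*$ be the least $T(z)/w_z$ among unrevealed $z$. Then $\prob(u^*>u)=e^{-\lambda G(u)}$, where $G(u)=\sum_{z\text{ unrevealed}}(uw_z-\ell_z)_+$. So $u^*$ can be generated by applying $G^{-1}$ to one exponential variable of rate $\lambda$. Given $u^*$, the minimizer is $z$ with probability proportional to $w_z\one[u^*w_z>\ell_z]$, which does not involve $\lambda$. Reveal that clock and replace every other $\ell_z$ by $\max\{\ell_z,u^*w_z\}$. Memorylessness preserves the invariant, and the revealed clocks determine the answer.

For the $M$ exponential variables of block $B$, minus the logarithm of their sum is a sufficient statistic. It has the form $Y_B=t_B+\xi_B$, where the $\xi_B$ are i.i.d.\ with variance $v_M$. Take $t$ uniform on $[-A,A]^N$ and let $A\to\infty$. With probability tending to one, the posterior law of $Y-t$ is the law of $\xi$ conditioned on a box containing $[-\sqrt A,\sqrt A]^N$. The posterior variance of $\sum_Bt_B$ then tends to $Nv_M$, which proves the first claim.

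For the second, compare $t=(u,\dots,u)$ with $t=0$, where $u>2\epsilon/(\sigma N)$. The algorithm gives a test with total error at most $2\delta$. The divergence is at most $NM(u+e^{-u}-1)\le NMu^2/2$. Apply \eqref{eq:test} and let $u$ decrease to $2\epsilon/(\sigma N)$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $q_z$ be the probability over $\gamma$ that $z$ is the perturbed maximizer of a given block. Then $\Var\Phi(\theta)\le4\sigma^2N\,\E\sum_zq_z^2$. If $\phi=0$, then $\E\sum_zq_z^2\le\omega^b$, where
\[
\omega=k\big(\E\sqrt{u(1)}\big)^2,\qquad u(a)=e^{\gamma_1(a)/\sigma}\Big/\sum_{a'}e^{\gamma_1(a')/\sigma}.
\]
\end{lemma}

\begin{proof}
The derivative of $\Phi$ in the Gumbel variable $-\log T_B(z)$ is $\sigma q_z$, so \eqref{eq:poi} gives the first claim. The quantity $\E\sum_zq_z^2$ is the probability that two independent perturbations $\gamma,\gamma'$ have the same maximizer. Given $\gamma$, max-stability in the clocks shows that $z$ wins with probability $U(z)\propto\prod_ie^{\gamma_i(z_i)/\sigma}$. It therefore wins for both perturbations with probability at most $\sqrt{U(z)U'(z)}$. Summing over $z$ and averaging gives $\omega^b$.
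\end{proof}

For $\phi=0$, the two lemmas and the triangle inequality give
\begin{equation}\label{eq:master}
\sqrt{R_k(n,M)}\ \ge\ \sigma\sqrt N\,\big(\sqrt{v_M}-2\omega^{b/2}\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given the perturbations of all variables but one, $V_1$ is Gumbel with variance $\pi^2/6$. The Efron--Stein inequality gives $\Var V_1\le n\pi^2/6$, and hence the upper bound.

For the lower bounds take $b=\sigma=1$ and $\phi=0$, and let $k\to\infty$. Since $\E e^{\gamma_1(1)}=\infty$, the law of large numbers gives $ku(1)\to0$ almost surely. Also $\E[ku(1)]=1$, so $\sqrt{ku(1)}$ is uniformly integrable and $\omega\to0$. Now \eqref{eq:master} gives the bound $nv_M$. Since $\Var\Phi(\theta)\to0$, the last claim follows from the second part of Lemma~\ref{lem:race}.
\end{proof}

\subsection{Few labels and attractive models}

A potential on $\{0,1\}^n$ is \emph{attractive} if it is supermodular, that is, if its mixed second differences are nonnegative.

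\begin{theorem}\label{thm:few}
Let $n$ be large and $2\le M\le2^{cn}$.
\begin{enumerate}
\item[(a)] $R_k(n,M)\ge c\,\dfrac nM\min\Big\{1,\dfrac{\log k}{\log M}\Big\}$.
\item[(b)] Over attractive binary potentials, the minimax squared error is at least $\dfrac{cn}{M\log^5(nM)}$.
\item[(c)] $R_2(n,M)\le C\,\dfrac nM\cdot\dfrac{\log(2+n/\log M)}{\log M}$.
\end{enumerate}
\end{theorem}

Thus $k\ge M^{\alpha}$ labels, for any fixed $\alpha>0$, force the order $n/M$. For $k=2$, parts (a) and (c) match when $\log M$ is proportional to $n$.

\begin{proof}
(a) Take $\sigma=1/4$ and $\phi=0$. For i.i.d.\ standard exponentials $E_a\propto e^{-\gamma_1(a)}$ we have $\sqrt{u(a)}\le(E_{\min}/E_a)^2$. Given $E_{\min}=y$, each of the other $k-1$ terms has mean at most $\int_0^\infty y^2(y+s)^{-2}ds=y$. Since $\E E_{\min}=1/k$, we get $k\,\E\sqrt{u(1)}\le2$ and $\omega\le4/k$. Jensen's inequality gives $\omega<1$ for each $k\ge2$, so $\omega\le k^{-c}$. In \eqref{eq:master} take the least $b$ with $\omega^b\le1/(16M)$.

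(b) Take $b=\lceil C\log(nM)\rceil$, $\sigma=1/(6b^2)$ and $\phi(z)=(\sum_iz_i)^2/(3b)$. Call a block good if $|\log T_B(z)+t_B|\le b$ for all $z$. This fails with probability at most $2^{b+1}e^{-b}\le2(3/4)^b$.

In a good block the mixed second differences are at least $2/(3b)-4\sigma b=0$. Changing one bit changes the potential by at most $2\sigma b+(2b-1)/(3b)=2/3$. So $z$ can win only if $\gamma_i(z_i)-\gamma_i(1-z_i)\ge-2/3$ for all $i$, and $q_z\le(3/4)^b$. Lemma~\ref{lem:var} gives $\Var\Phi\le12\sigma^2N(3/4)^b$, and $\theta$ is attractive with probability at least $0.99$.

An algorithm with squared error $R$ on attractive models is therefore within $10(\sqrt R+\sqrt{\Var\Phi})$ of $\bar\Phi_t$ with probability at least $0.97$. Lemma~\ref{lem:race} gives $R\ge c\sigma^2N/M\ge cn/(Mb^5)$.

(c) Let $L(u)=\log(u/(1-u))$ and $F(U)=\max_\x\{\theta(\x)+\sum_ix_iL(U_i)\}$. Then $\Phi=\E F(U)$ for $U$ uniform on $[0,1]^n$. Define the level of a Walsh function on $[0,1]$ as the position of the last binary digit it uses. On the $j$th dyadic interval of length $2^{-\ell}$ from the nearer endpoint, $L$ has variance at most $C/j^2$. So a $1$-Lipschitz function of $L$ has Walsh energy at most $C2^{-\ell}$ above level $\ell$. Summing over levels and coordinates gives $\sum_w|w|\hat F(w)^2\le Cn$, where $|w|$ is the total level of the product Walsh function $w$.

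At most $K_d=2^d\binom{n+d}{d}$ functions have $1\le|w|\le d$. Estimate all their coefficients by averaging $(F(U)-F(U'))w(U)$ over $\lfloor M/3\rfloor$ independent pairs. Each estimate is unbiased with variance at most $Cn/M$. Subtract the fitted expansion, which has mean zero, and average over $\lfloor M/3\rfloor$ fresh points. The squared error is at most $\frac{Cn}{M}(1/d+K_d/M)$. The choice $d=\lfloor c\log M/\log(2+n/\log M)\rfloor$ satisfies $dK_d\le M$ and proves the claim. If this $d$ is zero, use Theorem~\ref{thm:main}.
\end{proof}

\subsection{Binary models without the logarithm}\label{sec:binary}

The block model spends $\log M$ bits on each unit of variance. Removing this loss requires a different construction.

\begin{theorem}\label{thm:binary}
If $n$ is large and $1\le M\le n^{1/7}$, then $R_2(n,M)\ge cn/M$.
\end{theorem}

The MAP value will equal, up to Gumbel noise, the free energy of two copies of a hidden spin system with Gaussian interaction matrix $J$. The copies are coupled with strength $t$, which moves $\Phi$ by order $t$. On the region that $M$ calls explore, changing $t$ has nearly the same effect as a change of $J$ of rank $M$.

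Let $\nu_{J,f}(s)\propto\exp(s^\top Js+f\cdot s)$ on $\{\pm1\}^d$. We first record a Hanson--Wright bound, using the decomposition of Bauerschmidt and Bodineau \cite{BB}.

\begin{lemma}\label{lem:hw}
Let $\norm J\le1/8$, $s\sim\nu_{J,f}$ and $\xi=s-\E s$. If $Q=\xi^\top A\xi+b\cdot\xi$ with $A$ symmetric and $\norm A\le c$, then $\log\E e^{Q-\E Q}\le C(\norm A_F^2+\norm b^2)$.
\end{lemma}

\begin{proof}
The matrix $\Gamma=J+J^\top+I/2$ has spectrum in $[1/4,3/4]$. Given $s$, draw $u\sim N(\Gamma s,\Gamma)$. Given $u$, the spins are independent with means $\tanh(u_i+f_i)$. The negative log-density of $u$ has Hessian at least $\Gamma^{-1}-I\succeq I/3$. The Bakry--\'Emery criterion and the Bobkov--G\"otze inequality \cite{BG} then give $\E e^{g-\E g}\le\E e^{3\norm{\nabla g}^2}$ for smooth $g(u)$.

Put $z=\E[\xi\mid u]$, $\Theta=\norm A_F^2+\norm b^2+\norm{Az}^2$ and
\[
g=\E[Q\mid u]=z^\top Az+b\cdot z+\sum_iA_{ii}\cosh^{-2}(u_i+f_i).
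\]
Then $\norm{\nabla g}^2\le C\Theta$. The Hoeffding and Hanson--Wright bounds for independent bounded variables \cite{RV} give $\E[e^{2(Q-g)}\mid u]\le e^{C\Theta}$. By Cauchy--Schwarz, $\E e^{Q-\E Q}\le\E e^{C\Theta}$. Finally $\E e^{v\cdot z}\le e^{3\norm v^2}$ for all $v$. So for a standard Gaussian vector $G$ and small $\norm A$,
\[
\E e^{C\norm{Az}^2}=\E e^{\sqrt{2C}\,G\cdot Az}\le\E e^{6C\norm{AG}^2}\le e^{12C\norm A_F^2}.\qedhere
\]
\end{proof}

In particular $\mathrm{Cov}(s)\preceq CI$. By scaling, $\norm{Q-\E Q}_{L^8}\le C(\norm A_F+\norm b)$ for every symmetric $A$. The lemma also covers several independent copies, by taking $J$ block diagonal.

\paragraph{The model.} Fix a smooth, odd, nonzero function $\chi$ supported in $[-1,1]$. Take it so small in $C^2$ that
\[
w_r(u)=\sqrt{1+u^2}\;e^{r\chi(\log u)},\qquad r\in\{-2,0,2\},
\]
are convex on $(0,\infty)$. Then $w_r'$ is the distribution function of a law $\pi_r$ with bounded density, and $\int\max\{u,y\}\,\pi_r(dy)=u+\int_u^\infty(1-w_r')=w_r(u)$. For $s,s'\in\{\pm1\}^n$ and $y\in(0,\infty)^n$ define
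\[
H_{J,t}=s^\top Js+s'^\top Js'+\tfrac tn\,s\cdot s',\qquad
\rho_{J,t}(s,s',dy)=e^{H_{J,t}}\prod_i\pi_{s_i+s_i'}(dy_i).
\]
Let $J$ have i.i.d.\ $N(0,\beta^2/n)$ entries, where $\beta\le1/24$ is a small constant chosen after $\chi$. Then $\norm J\le3\beta$ with probability $1-o(1)$. Given $J$, draw a Poisson process of points $(s,s',y,T)$ with intensity $\Lambda_{J,t}=\rho_{J,t}\otimes dT$, $T>0$. For $\x\in\{0,1\}^n$ set
\[
\theta(\x)=\max_{\text{points}}\Big\{-\log T+\sum_{i:\,x_i=0}\log y_i\Big\}.
\]
The MAP value at a query $h$ is the maximum over points of $\log(W_h(y)/T)$, where
\[
W_h(y)=\prod_i\max\{e^{h_i(1)},\,y_ie^{h_i(0)}\}.
\]
Given $J$, this value is Gumbel with location $\log Z_{J,t}(h)$, where
\begin{equation}\label{eq:Z}
Z_{J,t}(h)=\int W_h\,d\rho_{J,t}=\prod_i\sqrt{e^{2h_i(0)}+e^{2h_i(1)}}\ \sum_{s,s'}e^{H_{J,t}+f\cdot(s+s')} .
\end{equation}
Here $f_i=\chi(\eta_i)$ and $\eta_i=h_i(1)-h_i(0)\in[-\infty,\infty]$. So every query applies the \emph{same} field to both copies.

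An adaptive algorithm can make its queries overlap, and thereby look into the tails of the Gibbs measures. The next lemma shows that this does not help it.

\begin{lemma}\label{lem:overlap}
Let $n$ be large, $M\le n^{1/7}$, $\norm J\le1/8$ and $\rho=\rho_{J,0}$. Let $F_1,\dots,F_M$ be positive multiples of $W_h$ for any $M$ queries $h$. Put $\lambda=\int\max_jF_j\,d\rho$, $\lambda_j=\int F_j\,d\rho$ and $P_j=F_j\rho/\lambda_j$, and let $\mu_j$ be the mean of $s$ under $P_j$. There are events $A_j$ such that $\max_jF_j\le\sum_jF_j\one_{A_j}$ and
\[
\sum_j\lambda_j\,\E_{P_j}\Big[\big((s-\mu_j)\cdot(s'-\mu_j)\big)^2\one_{A_j}\Big]\le Cn\lambda .
\]
\end{lemma}

\begin{proof}
Write $\eta_j,f_j$ for the vectors of query $j$. Under $P_j$ the copies are independent with law $\nu=\nu_{J,f_j}$. Given them, the $y_i$ are independent with laws $\pi_{s_i+s_i',\eta_{ji}}$, where $\pi_{r,\eta}(dy)\propto\max\{e^\eta,y\}\pi_r(dy)$ and $\pi_{r,\infty}=\pi_r$. Let $\bar\eta$ be $\eta$ clipped to $[-2,2]$. Call $l$ \emph{near} $j$ if $\norm{\bar\eta_l-\bar\eta_j}^2\le n^{1/7}$. Let $A_j$ be the event that $j$ is the first maximizer of $F_l$ among the $l$ near $j$. Clearly $\max_jF_j\le\sum_jF_j\one_{A_j}$.

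\emph{Far queries.} The probability $\pi_{r,\eta}(y>e^2)$ is nonincreasing in $\eta$, and on $[-2,2]$ it is a constant multiple of $1/w_r(e^\eta)$. So $\pi_{r,\eta}$ and $\pi_{r,\eta'}$ are at least $c|\bar\eta-\bar\eta'|$ apart in total variation, and their affinity is at most $e^{-c(\bar\eta-\bar\eta')^2}$. Multiply over sites and apply Cauchy--Schwarz in $(s,s')$. For far pairs this gives $\int\sqrt{F_jF_l}\,d\rho\le e^{-cn^{1/7}}\lambda$. If $A_j$ holds and the first global maximizer is $l\ne j$, then $l$ is far from $j$ and $F_j\le\sqrt{F_jF_l}$. Hence
\begin{equation}\label{eq:far}
\sum_j\lambda_jP_j(A_j)\le\lambda\big(1+M^2e^{-cn^{1/7}}\big)\le2\lambda .
\end{equation}

\emph{Near queries.} Fix $j$. Let $\zeta_i$ be the vector of contributions of site $i$ to $\log(F_l/F_j)$, for $l$ near $j$. The event $A_j$ imposes upper bounds on the entries of $\sum_i\zeta_i$. Let $\kappa_r$ be the law of $\zeta_i$ given $s_i+s_i'=r$, and let $\delta_i=\max_{l\text{ near }j}|\bar\eta_{li}-\bar\eta_{ji}|$. We claim that
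\begin{equation}\label{eq:affine}
\big\|\kappa_0-\tfrac12(\kappa_2+\kappa_{-2})\big\|_{\mathrm{TV}}\le C\delta_i .
\end{equation}
We may assume $\delta_i<1/2$. Write $\eta=\eta_{ji}$. If $\eta\ge3/2$, then $\zeta_i$ is constant on $\{y_i\le e\}$, and the three laws $\pi_{r,\eta}$ agree outside this set. So the left side is zero. The case $\eta\le-3/2$ is the same, with $\{y_i\ge1/e\}$. Otherwise $\zeta_i$ is constant on each side of the interval $|\log y_i-\eta|\le\delta_i$, which has probability at most $C\delta_i$. Then \eqref{eq:affine} holds because
\[
\pi_{r,\eta}(y\le e^\eta)=\frac{e^\eta w_r'(e^\eta)}{w_r(e^\eta)}=\frac{e^{2\eta}}{1+e^{2\eta}}+r\chi'(\eta)
\]
is affine in $r$.

We can now generate $\zeta_i$ as follows, independently at each site. Draw $\zeta^\pm\sim\kappa_{\pm2}$ and a fair coin that selects one of $s_i,s_i'$. Propose $\zeta^+$ or $\zeta^-$ according to the selected spin. The proposal has the right law when the spins agree. For each of the two disagreeing patterns, couple it maximally with a variable of law $\kappa_0$. Let $U$ collect this randomness, which is independent of $(s,s')$, and let $I$ be the set of sites where either coupling fails. Given $U$, each $\zeta_i$ with $i\notin I$ depends on only one of the two spins. By \eqref{eq:affine},
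\[
\E|I|\le C\sum_i\delta_i\le CM\sqrt{n\cdot n^{1/7}}\le Cn/M^2 .
\]

Given $U$ and $s'$, the event $A_j$ is thus an intersection of at most $M$ sublevel sets of functions of $s$. The levels depend on $s'$, but the functions depend only on $U$ and $s'_I$. The sublevel sets of one function are nested. Among those with $\nu$-probability in $[q/n,(q+1)/n)$, for $q=0,\dots,n$, replace each by the largest. This places $A_j$ inside a set $A$ with $\nu(A)\le P_j(A_j\mid U,s')+M/n$. The set $A$ belongs to a family $\mathcal A$ that depends only on $U$ and has at most $2^{|I|}(n+1)^M$ members.

Let $\xi=s-\mu_j$, $\xi'=s'-\mu_j$ and $\Sigma_A=\E_\nu[\xi\xi^\top\one_A]$. Then $0\preceq\Sigma_A\preceq CI_n$, $\operatorname{tr}\Sigma_A\le4n\nu(A)$, and
\[
\E\big[(\xi\cdot\xi')^2\one_{A_j}\mid U,s'\big]\le Q_A:=\xi'^\top\Sigma_A\xi' .
\]
For fixed $A$ we have $\E Q_A\le Cn\nu(A)$. Apply Lemma~\ref{lem:hw} to $cQ_A/M$, and bound the maximum of the exponentials by their sum. Given $U$, this yields
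\[
\E\max_{A\in\mathcal A}(Q_A-\E Q_A)\le CM\log|\mathcal A|+Cn/M .
\]
Averaging over $U$, we obtain $\E_{P_j}[(\xi\cdot\xi')^2\one_{A_j}]\le Cn(P_j(A_j)+1/M)$. Multiply by $\lambda_j\le\lambda$, sum over $j$, and use \eqref{eq:far}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Let $t=\sqrt{n/M}$. We compare the couplings $t$ and $-t$.

\emph{Step 1: the values of $\Phi$ are separated.} Put $G_t(J)=\E_\gamma\log Z_{J,t}(\gamma)$. The Gumbel law above gives $\E|\Phi(\theta)-G_t(J)|\le C$, and likewise for $-t$. Assume $\norm J\le3\beta$, and let $\mu$ be the mean of $\nu_{J,f}$ for the field $f$ of the query $\gamma$. By \eqref{eq:Z} and Lemma~\ref{lem:hw},
\[
G_{\pm t}(J)=G_0(J)\pm\tfrac tn\,\E_\gamma\norm\mu^2+O(1).
\]
The log-partition function $\Psi$ of $\nu_{J,f}$ is convex in $f$, so
\[
f\cdot\mu\ge\Psi(f)-\Psi(0)\ge\sum_i\log\cosh f_i-6\beta n .
\]
For small $\beta$ this has mean at least $cn$. By Cauchy--Schwarz, $\E_\gamma\norm\mu^2\ge cn$.

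Next, $\nabla G_0(J)=2\,\E_\gamma[\mathrm{Cov}(s)+\mu\mu^\top]$. The field $f$ has a symmetric law and $\mu$ is odd in $f$, so $\E_\gamma\mu=0$. Also $\mu$ is $C$-Lipschitz in $\gamma$, because its Jacobian in $f$ is $\mathrm{Cov}(s)$. So \eqref{eq:poi} gives $\E_\gamma\mu\mu^\top\preceq CI_n$, and $\norm{\nabla G_0}_F\le C\sqrt n$ on the convex set $\{\norm J\le3\beta\}$. A Lipschitz extension of $G_0$ from this set has variance $O(1)$, by the Gaussian Poincar\'e inequality. Hence there is a number $g$ such that, under coupling $\pm t$,
\begin{equation}\label{eq:sep}
\pm(\Phi(\theta)-g)\ge ct\quad\text{with probability }1-o(1).
\end{equation}

\emph{Step 2: what the algorithm sees.} At each call we reveal the winning Poisson point. Let $v^{(j)}$ be the value returned at the $j$th query $h$, and let $F_j=e^{-v^{(j)}}W_h$. The explored region is $\Omega=\{T\le\max_jF_j\}$. A call enlarges the region continuously until it meets a new point or reaches the value of a revealed one, and the process outside the region remains Poisson. Almost surely the revealed points determine all answers. Each call adds at most a standard exponential amount of mass, so $\E\Lambda_{J,t}(\Omega)\le M$. Up to a factor free of $(J,t)$, the likelihood is
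\[
\exp\Big(\sum_{\text{revealed points}}H_{J,t}-\Lambda_{J,t}(\Omega)\Big).
\]
After the run we reveal more. Let $K=\lfloor n/M\rfloor$. Independently for each $j$, draw $s^1,\dots,s^K\in\{\pm1\}^n$, with average $\bar s$, with probability proportional to
\[
\exp\Big(\sum_{a=1}^K\big(s^{a\top}Js^a+f_j\cdot s^a\big)+\frac{tK}{2n}\norm{\bar s}^2\Big).
\]
Let $\bar s_j$ be the observed average. Let $\Pi$ be the orthogonal projection onto the span of $\bar s_1,\dots,\bar s_M$, and let $\Pi^\perp=I_n-\Pi$. Both $\Pi$ and $\Omega$ are functions of the revealed data.

\emph{Step 3: a shift of $J$.} Replacing $(J,0)$ by $(J-\frac t{2n}\Pi,\,t)$ adds $tD/n$ to $H$, and adds $tD_K/(2n)$ to the exponent in the last display, where
\[
D=s^\top\Pi^\perp s'-\tfrac12\norm{\Pi(s-s')}^2,\qquad
D_K=K\norm{\Pi^\perp\bar s}^2-\sum_a\norm{\Pi(s^a-\bar s)}^2 .
\]
The density of the data under coupling $\pm t$ is an integral over $J$. For fixed data, substitute $J\mp\frac t{2n}\Pi$ in the two integrals and apply Cauchy--Schwarz. All terms in the exponents that are linear in $t$ cancel. So the affinity of the two laws is at least $\E_0e^{-X}$, where $\E_0$ refers to coupling zero and
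\[
X=\frac{t^2\operatorname{rank}\Pi}{8\beta^2n}
+\int_\Omega\Big(\cosh\frac{tD}n-1\Big)d\Lambda_{J,0}
+\frac12\sum_j\log\Big(\E_je^{tD_K/2n}\,\E_je^{-tD_K/2n}\Big).
\]
Here $\E_j$ averages over fresh independent samples from $\nu_{J,f_j}$, with $\Pi$ held fixed.

\emph{Step 4: $X$ is bounded.} Use the notation of Lemma~\ref{lem:overlap}. Under coupling zero, with probability at least $1/2$,
\[
\norm J\le3\beta,\qquad\lambda=\Lambda_{J,0}(\Omega)\le4M,\qquad K\norm{\bar s_j-\mu_j}^2\le Cn\ \text{ for all }j .
\]
This follows from Markov's inequality and Lemma~\ref{lem:hw}. We work on this event. The vector $b_j=\Pi^\perp\mu_j=\Pi^\perp(\mu_j-\bar s_j)$ then satisfies $\norm{b_j}^2\le Cn/K\le CM$.

The first term of $X$ is at most $C$. For the third, center the samples at $\mu_j$. The quadratic part of $D_K$ is a difference of two orthogonal projections, of ranks at most $n$ and $KM\le n$. The linear part has squared norm $4K\norm{b_j}^2\le Cn$. By Lemma~\ref{lem:hw}, the third term is at most $CMt^2/n=C$.

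For the second term, write $\xi=s-\mu_j$ and $\xi'=s'-\mu_j$. Then $D=\xi\cdot\xi'+D'$ with
\[
D'=b_j\cdot(\xi+\xi')+\norm{b_j}^2-\tfrac12\norm{\Pi\xi}^2-\tfrac12\norm{\Pi\xi'}^2 .
\]
Lemma~\ref{lem:hw} gives $\E_jD'^2\le CM^2$, $\E_jD^8\le Cn^4$ and $\E_je^{2t|D|/n}\le C$. Use $\cosh u-1\le u^2+u^4e^{|u|}$ and Lemma~\ref{lem:overlap}. The second term is at most
\[
\sum_j\lambda_j\Big(\frac2{nM}\E_{P_j}\big[(\xi\cdot\xi')^2\one_{A_j}\big]+\frac{CM}n+\frac C{M^2}\Big)\le\frac{C\lambda}M\le C .
\]

So the affinity is at least $c$, and by \eqref{eq:test} every test has total error at least $c$. By \eqref{eq:sep}, an algorithm with squared error $R$ gives a test with total error at most $CR/t^2+o(1)$. Hence $R\ge ct^2=cn/M$.
\end{proof}

\section{Application to sampling from the Gibbs distribution}

\subsection{The transition probabilities}

The analysis in \cite{OHSJ} bounds the two expectations in \eqref{eq:pj} separately, which gives squared error $O(n/M)$. Theorem~\ref{thm:main} shows that this route cannot be improved. Their difference, however, is easier to estimate than either term.

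\begin{theorem}\label{thm:step}
Let $n$ be large, $k\ge2$ and $2\le M\le2^{cn}$. Then
\[
c\min\Big\{1,\frac1M\sqrt{\frac n{\log(nM)}}\Big\}\ \le\ S_k(n,M)\ \le\ C\min\Big\{1,\frac1M\sqrt{\frac n{\log n}}\Big\}.
\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
One call detects whether $a$ is infeasible, so assume it is feasible. With the same perturbation in both maximizations, put
\[
D=V_1-\gamma_1(a)-V_2(a)\ge0,\qquad d=\E D=-\log p_1(a).
\]
Then $\norm{\nabla D}^2\le2n$ and $\norm{\nabla D}_\infty\le1$. We output $e^{-\bar D}$, where $\bar D$ averages $\lfloor M/2\rfloor$ independent copies of $D$. For $u\ge0$ we have $|e^{-u}-e^{-d}|\le|u-d|\min\{1,1/d\}$. So the squared error is at most $C\min\{1,d^{-2}\}\Var D/M$. If $d>n^{1/3}$, this is at most $Cn^{1/3}/M$ by \eqref{eq:poi}. For $d\le n^{1/3}$ it suffices to prove $\E D^2\le C\tau d$, where $\tau=\sqrt{n/\log n}$.

Let $g=(D-\tau)_+$ and $Y=(g+20)^2$. Markov's inequality gives $\prob(g>0)\le d/\tau\le1/2$ and $\E\norm{\nabla g}^2\le2nd/\tau$. By \eqref{eq:poi0}, $\E Y\le n^{6/7}$ for large $n$. By \eqref{eq:lsi} applied to $\log Y$,
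\[
\E\big[Y\log(Y/\E Y)-Y+\E Y\big]=\Ent(Y)\le20\,\E\norm{\nabla g}^2\le40nd/\tau .
\]
The integrand on the left is nonnegative. On $\{D\ge2\tau\}$ we have $Y\ge D^2/4\ge\tau^2$, so there it is at least $cD^2\log n$. Hence $\E[D^2\one_{D\ge2\tau}]\le Cnd/(\tau\log n)=C\tau d$. The remaining part of $\E D^2$ is at most $2\tau d$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $x_1\in\{0,1\}$ and $a=0$. Write the other variables as $z\in\{\pm1\}^{n'}$ with $n'=n-1$. Let $K$ be the power of two in $[nM,2nM)$. By the Gilbert--Varshamov bound there is a subgroup $\mathcal C\subset\{\pm1\}^{n'}$ of size $K$ and minimum distance at least $n'/4$. Put $\tau=\sqrt{n'/(32\log K)}$, which is at least $8$. Mark each codeword independently with probability $\eta\le1/4$. Let $\theta=-\infty$ for $z\notin\mathcal C$, and otherwise
\[
\theta(x_1,z)=-\tau\,\one[x_1=0\text{ and $z$ is marked}].
\]
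By max-stability, $d=-\log p_1(0)=\E_\gamma\log(1+e^{V_2(1)-V_2(0)})$. This is an increasing function of the marks. Its mean $\bar d(\eta)$ is at most $\log2+\tau\eta$.

\emph{The best codeword often leads by $\tau$.} Up to a common term, the perturbation of $z$ is $L\cdot z/2$, where the $L_i$ are i.i.d.\ logistic. Let $E_z$ be the set of $L$ for which $z$ ranks first, and let $u=(2n'\log K)^{-1/2}$. On $E_z+uz$ it leads by at least $un'/4=\tau$, and these sets are disjoint. The logistic log-density has derivative $-\tanh(y/2)$ and second derivative at least $-1/2$. So the union of these sets has probability at least
\[
\E\exp\Big(-u\max_{z\in\mathcal C}\sum_iz_i\tanh(L_i/2)-\frac{u^2n'}4\Big)\ge e^{-2}.
\]
Here we used Jensen's inequality and the sub-Gaussian bound $\sqrt{2n'\log K}$ on the expected maximum.

\emph{The target moves with $\eta$.} When $z$ leads by $\tau$, marking it raises the integrand of $d$ by $\log\frac{1+e^\tau}2\ge\tau/2$. The derivative of $\bar d$ is the sum over $z$ of the expected effects of marking $z$, so $\bar d'(\eta)\ge\tau/(2e^2)$.

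The effect of marking $z$ is at most $\tau q_z$, where $q_z$ is the probability over $\gamma$ that all codewords ranked above $z$ are marked. By the group symmetry, the rank of $z$ is uniform. Minkowski's inequality gives $\norm{q_z}_{L^2}\le K^{-1}\sum_{j\ge0}\eta^{j/2}\le2/K$. By Efron--Stein, $\Var d\le4\eta\tau^2/K$.

Compare $\eta_0=1/\tau$ with $\eta_1=(1+\alpha)/\tau$, where $\alpha=\min\{1,\sqrt{\tau/M}\}$. The means of $d$ are at most $3$ and differ by at least $\alpha/(2e^2)$. The variances are at most $8\tau/(nM)=o(\alpha^2)$. So with probability $1-o(1)$, the value $p_1(0)=e^{-d}$ lies in one of two fixed sets at distance $c\alpha$, according to the hypothesis.

\emph{The hypotheses are hard to distinguish.} To answer a query, treat all uninspected codewords as unmarked and compute the first maximizer. If its codeword is uninspected, inspect it, and start again if it is marked. The final answer is correct because marks only lower $\theta$. Each query inspects at most one unmarked codeword, so the run can be simulated from $M$ i.i.d.\ geometric variables. Their total divergence is at most
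\[
\frac{M(\eta_1-\eta_0)^2}{\eta_0(1-\eta_0)(1-\eta_1)}\le\frac{2M\alpha^2}\tau\le2 .
\]
By \eqref{eq:test}, $S_2(n,M)\ge c\alpha^2$.
\end{proof}

\subsection{The sampler with shared perturbations}

At step $j$, draw $N$ fresh perturbations. For the $l$th one, compute $V_{j+1}(a)$ for every label $a$, and set
\[
u_j^l(a)=\frac{e^{V_{j+1}(a)}}{\sum_{a'}e^{V_{j+1}(a')}},\qquad
\hat p_j(a)=\prod_{l=1}^Nu_j^l(a)^{1/N}.
\]
The arithmetic-geometric mean inequality gives $\sum_a\hat p_j(a)\le1$, so $\hat p_j$ can replace $p_j$. One pass costs at most $N\sum_i|\cX_i|$ calls.

\begin{theorem}\label{thm:sampler}
A pass of this sampler accepts with probability at least $e^{-\Delta}$. The law $\tilde p$ of an accepted sample satisfies $\tilde p(\x)\ge e^{-C\Delta\sqrt n/N}p(\x)$ for all $\x$. In particular $\norm{\tilde p-p}_{\mathrm{TV}}\le C\Delta\sqrt n/N$.
\end{theorem}

Thus $N\ge C\Delta\sqrt n/\epsilon$ gives error $\epsilon$. The exact sampler needs $e^\Delta$ passes on average, so whenever it takes polynomially many passes, $N=O(\sqrt n\log n/\epsilon)$ suffices. Multiplying the guarantee of \cite{OHSJ} over $n$ steps calls for order $n^3/\epsilon^2$ samples per expectation.

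\begin{proof}
Fix a step and a feasible label $a$. Max-stability gives $\E\log u_j^1(a)=\log p_j(a)$. So $Y=\log(u_j^1(a)/p_j(a))$ is centered, with $\norm{\nabla Y}^2\le2n$ and $v=\E Y^2\le8n$. Let $\psi(\lambda)=\log\E e^{\lambda Y}$. We claim that
\begin{equation}\label{eq:cgf}
N\psi(1/N)\le\kappa\,\psi(1),\qquad\kappa=\min\{1,C\sqrt n/N\}.
\end{equation}
The ratio $\psi(\lambda)/\lambda$ is nondecreasing, so we may assume $N\ge B:=12\sqrt n$.

Let $W=\min\{(|Y|-B)_+,r\}$ and $g=We^{W/2B}$. Then $\prob(W>0)\le v/B^2\le1/2$. Apply \eqref{eq:poi0} and split according to whether $W\le B$:
\[
\E g^2\le16n\,\E\Big[\one_{W>0}\Big(1+\frac W{2B}\Big)^2e^{W/B}\Big]\le\frac{112nv}{B^2}+\frac{36n}{B^2}\E g^2 .
\]
Hence $\E g^2\le2v$. Letting $r\to\infty$ and splitting at $|Y|=2B$ gives $\E[Y^2e^{|Y|/B}]\le(e^2+8e)v\le30v$. By Cauchy--Schwarz, $\E[Y^2e^{-|Y|/B}]\ge v/30$. Taylor's theorem now gives
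\[
\lambda^2v/60\le\E e^{\lambda Y}-1\le15\lambda^2v\qquad(0\le\lambda\le1/B).
\]
Therefore $N\psi(1/N)\le15v/N$ and $\psi(1)\ge B\psi(1/B)\ge v/(120B)$. This proves \eqref{eq:cgf}.

Since $\E\hat p_j(a)=p_j(a)e^{N\psi(1/N)}$ and $\E u_j^1(a)=p_j(a)e^{\psi(1)}$, we obtain
\[
p_j(a)\le\E\hat p_j(a)\le p_j(a)^{1-\kappa}\big(\E u_j^1(a)\big)^\kappa .
\]
The steps use independent perturbations, so a pass outputs $\x$ with probability $P(\x)=\prod_j\E\hat p_j(x_j)$. Thus
\[
e^{-\Delta}p(\x)\le P(\x)\le\big(e^{-\Delta}p(\x)\big)^{1-\kappa}q(\x)^\kappa ,
\]
where $q(\x)=\prod_j\E u_j^1(x_j)$ is a probability distribution. H\"older's inequality gives $\sum_\x P(\x)\le e^{-(1-\kappa)\Delta}$. Dividing, $\tilde p\ge e^{-\kappa\Delta}p$.
\end{proof}

\section{Conclusion}

The two uses of concentration in \cite{OHSJ} have different limits. For the expected MAP value, the sample mean is within a factor $\pi^2/6$ of every black-box method in the worst case. For the transition probabilities, the right dimension factor is $\sqrt{n/\log n}$, and shared perturbations attain it.

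Some gaps remain. The exact constant in Theorem~\ref{thm:main} is open when $n,M\ge2$. For binary models with $n^{1/7}<M\le2^{cn}$, our bounds can differ by a factor $O(\log n)$. Theorem~\ref{thm:step} does not bound the cost of samplers that avoid estimating $p_j$. Finally, our hard binary models have high-order interactions, and the lower bounds concern oracle access. They do not exclude faster methods that read the parameters of a particular model, such as a grid.

\end{document}
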